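# Noise Scheduling and Layer Unlocking Jointly Train Deep Diffusion Denoisers on Well-Separated Multi-Scale Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent curriculum for diffusion models lowers the noise level while it unlocks parameters. Its analysis covers one hidden layer and two feature scales. We prove that a curriculum of this kind trains residual ReLU denoisers of arbitrary depth. The data are sums of $L$ independent features from unknown, finite, nondegenerate codebooks. Their amplitudes decay by a known ratio $\rho$, a sufficiently small inverse polynomial in the problem parameters. From random initialization, SGD with an output-weight warm-up in each stage makes block $\ell$ recover scale $\ell$, for every $\ell$. Time and sample size are polynomial, although the data have at least $2^L$ modes. With an added softmax read-out, the network gives accurate scores down to the finest scale and a KL guarantee for continuous-time sampling.

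Removing either part of the curriculum can cause complete failure. If the noise is held in its final range, the network learns to copy its input. If no block is locked, the coarsest feature occupies every block, whatever the stagewise schedule within the same noise range. We prove this last statement for sufficiently deep networks with clipped ReLUs, on one-dimensional data whose coarsest feature is a fair sign.

## 1. Introduction

A diffusion model learns to denoise across many noise levels. High noise leaves only coarse structure visible, and low noise exposes fine detail. Kim et al. (2024) observed that training improves when the levels are presented from high to low. The paper *A Theoretical Analysis of Curriculum Training in Diffusion Models* (Anonymous, cited below as [CT]) adds a second schedule, which keeps some neurons frozen until the noise is low. It argues that the combination gives purer features.

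The analysis in [CT] concerns one hidden layer and two scales in orthogonal subspaces, and it leaves deeper architectures open. The deep problem is of a different kind. When all scales share the same space, a fine feature becomes accessible after the coarser ones have been subtracted, and the subtraction must be accurate at the fine scale. The input of each layer is then itself learned. This raises two questions.

- **Training at depth:** Can SGD on the denoising loss train an arbitrarily deep denoiser in polynomial time, on data that require the depth?
- **The role of each schedule:** Do noise scheduling and unlocking only improve feature quality, or can they decide whether learning succeeds?

We answer both for data with $L$ independent scales, finite nondegenerate codebooks, and a known, sufficiently large polynomial gap between consecutive amplitudes. Our contributions are as follows.

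1. **A training guarantee at every depth.** Joint scheduling trains an $L$-block residual network from random initialization, using only the denoising loss at its output. Each stage has a warm-up followed by backpropagation through all unlocked blocks. Block $\ell$ of the final network outputs the $\ell$-th feature on every point of the support (Theorem 1).

2. **A failure mechanism for each missing schedule.** Without locking, every block after the first becomes a function of the coarsest feature alone. This is proved for clipped ReLUs, large $L$, and one-dimensional data with a fair coarsest sign (Theorem 2). With unlocking, but with the noise held in its final range, the network copies its input on every distribution in our class (Theorem 3). Both failures persist for exponentially long training, with correspondingly large batches.

3. **Generalization and generation.** At the lowest noise levels, joint scheduling removes nearly all the noise, while the failing protocols remove nearly none. A softmax read-out extends the guarantee to all higher levels and to continuous-time sampling (Theorem 4). A supporting bound shows that, for codebooks not concentrated near a hyperplane, bounded-depth networks need exponentially many units (Proposition 5).

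### 1.1. Related Works

**Training Dynamics of Diffusion Models.** Existing optimization analyses treat mixture-shaped denoisers (Shah et al., 2023), linear denoisers (Wang & Pehlevan, 2025), two-layer networks (Han et al., 2024; [CT]), and deep networks in the kernel regime (Wang et al., 2024). Klinger et al. (2026) study how noise weighting determines which features of multimodal data are learned. We know of no earlier guarantee for training a diffusion denoiser of unbounded depth on data that need that depth. The joint curriculum and the amplitude hierarchy come from [CT]. We use none of its theorems.

**Theoretical Analyses of Deep Networks.** The closest results are supervised. Daniely (2026) trains residual networks layer by layer from a hierarchy of labels, also with zero-initialized output matrices. Ren, Dandi, Krzakala & Lee (2026) learn random hierarchy models layer by layer. Ren, Wang & Lee (2026) give an algorithmic separation of constant from logarithmic depth. In our setting there are no labels, and earlier blocks are refined as later ones are added. This refinement is a form of the backward feature correction of Allen-Zhu & Li (2023).

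Depth lower bounds for oscillating and fractal targets are due to Telgarsky (2016) and Malach & Shalev-Shwartz (2019). Safran (2026) removes one layer at a time by restricting the input, and Proposition 5 follows this line. Dogariu & Bruna (2026) prove lower bounds for shallow score networks.

**Borrowed Techniques.** The network learns a multistage vector quantizer (Juang & Gray, 1982). The warm-up resembles linear probing before fine-tuning (Kumar et al., 2022). Lemma 1 quantifies the kink-isolation argument of Du et al. (2019); see also Cocola & Hand (2020). Lemma 3 is a gradient inequality in the sense of Polyak (1963). Like Hardt & Ma (2017), it exploits products of near-identity maps.

## 2. Diffusion Model

A clean sample $x_0\in\mathbb R^d$ is observed as $x_\tau=x_0+\tau\epsilon$, with $\epsilon\sim\mathcal N(0,I)$. Write $p_\tau$ for the law of $x_\tau$. The risk of a denoiser $g$ is

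$$\mathcal L(g;\tau)=\mathbb E\|g(x_\tau)-x_0\|^2 .$$

It is minimized by $g^*_\tau(x)=\mathbb E[x_0\mid x_\tau=x]$, and the score of $p_\tau$ is $(g_\tau^*(x)-x)/\tau^2$. The identity map has risk $d\tau^2$ and corresponds to the zero score. A denoiser with risk close to $d\tau^2$ has therefore removed almost no noise.

## 3. Joint Denoising-Depth Scheduling

The denoiser has $L$ residual blocks, each with hidden weights and an output matrix. We run SGD on $\frac12\|g(x_\tau)-x_0\|^2$ with step size $\eta$ and $B$ fresh samples per step. There are $L$ stages and noise thresholds $\tau_1>\dots>\tau_{L+1}$.

Under **joint scheduling**, stage $\ell$ draws $\tau\sim\mathrm{Unif}[\tau_{\ell+1},\tau_\ell]$ and has two phases of $T$ steps each. The *warm-up* trains only the output matrix of block $\ell$. The *refinement* trains all parameters of blocks $1,\dots,\ell$ by backpropagation. Later blocks stay at initialization.

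We compare this with two protocols that keep the network, the hyperparameters and the two phases.

- **No unlocking.** Every warm-up trains all output matrices, and every refinement trains all parameters. Each stage may use any prescribed noise law on $[0,\tau_1]$. This includes uniform noise sampling and the high-to-low schedule.
- **No noise schedule.** Blocks are unlocked as in joint scheduling, but every stage draws $\tau\sim\mathrm{Unif}[\tau_{L+1},\tau_L]$.

## 4. Main Theoretical Results

### 4.1. Key Theoretical Insights

**(I) Noise makes a block leave finer features intact.** In stage $\ell$ the typical noise is smaller than scale $\ell$ and larger than scale $\ell+1$. The best output of block $\ell$ is then almost constant near each codeword. Subtracting it exposes the next scale. At much lower noise the block copies its input instead, and subtracting the copy erases the finer scales.

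**(II) Locking stops blocks from sharing the coarse feature.** Blocks trained together each remove a fraction of the coarsest feature. Even the last block then receives an input dominated by that feature, which saturates its clipped neurons.

**(III) Refinement reaches exponential precision at polynomial cost.** The first block must eventually be accurate at the finest scale. This is affordable because gradient noise is proportional to the current residual, which shrinks by a factor $\rho$ per stage.

### 4.2. Definitions and Assumptions

Fix $\rho\in(0,1)$ and $L\ge2$, and put $\alpha_j=\rho^{j-1}$ for $j\ge1$.

**Definition 1 (Denoising network).** Let $\sigma(z)=\min\{\max\{z,0\},a\}$, where $a=\infty$ gives the ReLU. Set $y_1=x$ and

$$y_{j+1}=y_j-h_j(y_j),\qquad h_j(y)=V_j\,\sigma(W_jy/\alpha_j+b_j),\qquad j=1,\dots,L,$$

with $W_j\in\mathbb R^{m\times d}$, $b_j\in\mathbb R^m$ and $V_j\in\mathbb R^{d\times m}$. The first $\ell$ blocks output $g_\ell(x)=x-y_{\ell+1}$, and the denoiser is $g=g_L$. Initially $V_j=0$, and the entries of $W_j,b_j$ are independent standard Gaussians.

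**Definition 2 (Multi-scale codebook model).** The clean signal is

$$x_0=\sum_{j=1}^L\alpha_ju_j ,$$

where the $u_j$ are independent and $u_j$ takes values in a finite subset $\mathcal C_j$ of the unit ball. For an integer $K\ge\max\{d,L\}$ we assume:

(a) **Identifiable codewords:** each has probability at least $1/K$, and distinct codewords of $\mathcal C_j$ are at least $1/K$ apart.

(b) **Nondegeneracy:** $\mathbb Eu_j=0$ and $\mathrm{Cov}(u_j)\succeq I/K$.

The codebooks and probabilities are unknown and may differ across scales. For example, take $u_j=\mathbf M_jz_j$ with arbitrary orthogonal $d\times d$ matrices $\mathbf M_j$ and uniform signed one-sparse codes $z_j$. Then $K=\max\{2d,L\}$ suffices. Unlike in [CT], all scales occupy the same space.

### 4.3. Feature Learning with Different Training Methods

**Condition 1.** For a sufficiently large absolute integer $C_0$, and then a sufficiently large absolute constant $C_1$,

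$$a\ge 1/K,\qquad m=K^{C_0},\qquad \rho\le K^{-C_1},\qquad \tau_\ell=\rho^{1/2}\alpha_\ell,$$

$$\eta\le\rho,\qquad \eta T\ge\rho^{-3},\qquad T^7\le B\le\exp(\rho^{-1/4}).$$

One may take $\eta=\rho$, $T=\lceil\rho^{-4}\rceil$ and $B=T^7$. Training then uses $\mathrm{poly}(K,1/\rho)$ samples and arithmetic operations. All results below assume Definitions 1–2 and Condition 1.

**Theorem 1 (Recovery of Every Scale with Joint Scheduling).** *With probability at least $1-1/K$, the final network satisfies*

$$\Big\|g_\ell(x_0+\xi)-\sum_{j\le\ell}\alpha_ju_j\Big\|\le25\rho\,(\alpha_{\ell+1}+\|\xi\|)\tag{1}$$

*simultaneously for all $\ell\le L$, all codes $(u_1,\dots,u_L)$ and all $\|\xi\|\le\rho^{1/4}\alpha_\ell$. In particular, on these inputs the output of block $\ell$ is within $30\rho\alpha_\ell$ of $\alpha_\ell u_\ell$.*

**Remark 1.** The support has at least $2^L$ points, so for large $L$ a polynomial sample sees a vanishing fraction of it. The bound holds on all of it. It also holds for every prefix of the *final* network, so later stages preserve the coarse denoisers.

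**Theorem 2 (Coarse Capture without Unlocking).** *There are absolute constants $a_0\in(0,1)$ and $L_0$ with the following property. Let $d=1$, let $u_1$ be uniform on $\{\pm1\}$, and let $a\le a_0$ and $L\ge L_0$. Train with no unlocking, under any stagewise noise laws on $[0,\tau_1]$. With probability at least $1-1/K$, for all codes and all $|\xi|\le\rho^{1/4}$, the final output of each block $j\ge2$ on $x_0+\xi$ depends only on $u_1$. It has the sign of $u_1$ and magnitude $\Theta(1/L)$.*

**Remark 2.** This establishes, in a deep network, the need for reserved capacity proposed in [CT]. Lowering the noise later does not release the blocks.

**Theorem 3 (Input Copying without a Noise Schedule).** *Train with no noise schedule. With probability at least $1-1/K$, for all codes and all $\|\xi\|\le\rho^{1/4}\alpha_L$, the final network satisfies*

$$\|g(x_0+\xi)-(x_0+\xi)\|\le\rho^{1/4}\tau_L ,$$

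*and each of the blocks $2,\dots,L$ acts on these inputs as a single affine map.*

**Remark 3.** Here the network is trained on exactly the noise levels at which it is tested in Theorem 4(a). It fails there, whereas joint scheduling visits those levels only in its last stage and succeeds.

At noise levels where scale $\ell$ is uncertain, the optimal denoiser averages over its codewords. We supply this average without further training. Let $v_1,\dots,v_n$ be the outputs of block $\ell$ on $n=\lceil\rho^{-3}\rceil$ fresh clean samples. With $\tau_0=\infty$ and $g_0=0$, define for $\tau\in[\tau_\ell,\tau_{\ell-1})$

$$\hat g_\tau(x)=g_{\ell-1}(x)+\sum_{i=1}^nv_i\,\mathrm{softmax}_i\Big(-\frac{\|y_\ell(x)-v_i\|^2}{2\tau^2}\Big).\tag{2}$$

**Theorem 4 (Generalization across Noise Regimes).** *For each protocol, the following holds with probability at least $1-1/K$.*

*(a) Let $g_{\rm joint}$ be the network of Theorem 1. Let $g_{\rm abl}$ be the network of Theorem 2 or of Theorem 3, under the hypotheses of that theorem. For all $\tau\in[\tau_{L+1},\tau_L]$,*

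$$\mathcal L(g_{\rm joint};\tau)\le\rho^{1/2}\tau^2,\qquad \mathcal L(g_{\rm abl};\tau)\ge(1-\rho^{1/2})\,d\tau^2 .$$

*(b) The read-out (2) of $g_{\rm joint}$ satisfies $\mathbb E\|\hat g_\tau(x_\tau)-g^*_\tau(x_\tau)\|^2\le\rho^{1/5}\tau^2$ for all $\tau\ge\tau_L$. Run the reverse SDE with score $(\hat g_\tau(x)-x)/\tau^2$ from $\mathcal N(0,\rho^{-1}I)$ at level $\rho^{-1/2}$ down to level $\tau_L$. Its output law $\hat p$ satisfies $\mathrm{KL}(p_{\tau_L}\|\hat p)\le\rho^{1/6}$.*

**Proposition 5 (The Depth Is Needed).** *Let $\beta$ be the largest probability that any $u_j$ gives to the $\rho^{1/8}$-neighborhood of an affine hyperplane. Let $f$ be a feedforward ReLU network with $D$ hidden layers and $N$ hidden units, with arbitrary weights and skip connections. If $\mathcal L(f;\tau)<d\tau^2/2$ for some $\tau\in(0,\tau_L]$, then*

$$N+1\ge\tfrac13\,\beta^{-\lfloor L/(D+1)\rfloor}.$$

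**Remark 4.** For fair signs on the line, $\beta=1/2$, so size $\mathrm{poly}(L)$ requires depth $\Omega(L/\log L)$. The linearization of our network at initialization has one hidden layer. It therefore cannot account for Theorem 1.

## 5. Conclusion

On well-separated multi-scale data, lowering the noise while unlocking blocks trains a diffusion denoiser of any depth in polynomial time. The two schedules prevent different failures. Noise stops early blocks from copying fine detail, and locking stops late blocks from being spent on coarse structure. In the setting of Theorem 2, both failures and the success of joint scheduling occur for the same network and data.

## Impact Statement and Limitations

This work is theoretical and reports no experiments. The scale gap and batch size are large polynomials, and the architecture and schedule use $\rho$. Arithmetic is exact, and the final noise level is exponentially small in $L$. The hidden weights move little; representations change because the inputs of the blocks change. The negative results concern the two protocols of Section 3 and do not exclude other architectures or optimizers. Constant scale ratios, dependent scales, and Theorem 2 for unclipped ReLUs or $d>1$ remain open.

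## References

- Allen-Zhu, Z. and Li, Y. Backward feature correction: How deep learning performs deep (hierarchical) learning. *COLT*, 2023.
- Anonymous [CT]. A theoretical analysis of curriculum training in diffusion models. Manuscript under review at ICML.
- Cocola, J. and Hand, P. Global convergence of Sobolev training for overparameterized neural networks. *LOD*, 2020.
- Daniely, A. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- Dogariu, E. and Bruna, J. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.
- Du, S., Zhai, X., Póczos, B., and Singh, A. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- Han, A., Huang, W., Cao, Y., and Zou, D. On the feature learning in diffusion models. arXiv:2412.01021, 2024.
- Hardt, M. and Ma, T. Identity matters in deep learning. *ICLR*, 2017.
- Juang, B.-H. and Gray, A. Multiple stage vector quantization for speech coding. *ICASSP*, 1982.
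- Kim, J.-Y., Go, H., Kwon, S., and Kim, H.-G. Denoising task difficulty-based curriculum for training diffusion models. arXiv:2403.10348, 2024.
- Klinger, J., Urfin, R., Biroli, G., and Gabrié, M. Weighting schedules govern what and when score-based generative models learn from multimodal data. arXiv:2609.35322, 2026.
- Kumar, A., Raghunathan, A., Jones, R., Ma, T., and Liang, P. Fine-tuning can distort pretrained features and underperform out-of-distribution. *ICLR*, 2022.
- Malach, E. and Shalev-Shwartz, S. Is deeper better only when shallow is good? arXiv:1903.03488, 2019.
- Polyak, B. T. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 1963.
- Ren, Y., Dandi, Y., Krzakala, F., and Lee, J. D. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
- Ren, Y., Wang, Z., and Lee, J. D. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
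- Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- Shah, K., Chen, S., and Klivans, A. Learning mixtures of Gaussians using the DDPM objective. arXiv:2307.01178, 2023.
- Song, Y., Durkan, C., Murray, I., and Ermon, S. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.
- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.
- Wang, B. and Pehlevan, C. An analytical theory of spectral bias in the learning dynamics of diffusion models. *NeurIPS*, 2025.
- Wang, Y., He, Y., and Tao, M. Evaluating the design space of diffusion-based generative models. *NeurIPS*, 2024.

## Overview of Appendix

Appendix A fixes notation and outlines the argument. Appendix B proves the technical lemmas. Appendices C, D and E analyze the three protocols. Appendix F proves Theorem 4, and Appendix G proves Proposition 5.

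## A. Notation and Proof Sketch

### A.1. Notation

We write $X\lesssim Y$ for $X\le K^CY$. The absolute constant $C$ may depend on $C_0$, but not on $C_1$, the stage or the iteration. We choose $C_1$ last, so $X\lesssim\rho^c$ implies $X\le\rho^{c'}$ for each fixed $c'<c$ that we use. Parameters carry the Euclidean norm, and Jacobians and covariances carry the operator norm.

Put $\nu=T^{-5/2}$. Condition 1 gives

$$T\ge\rho^{-4},\qquad\nu\le\rho^{10},\qquad \exp(-\rho^{-1/2})\le\nu\alpha_L .$$

**Truncation.** We have $\Pr(\|\epsilon\|>\rho^{-1/4})\le\exp(-\rho^{-1/2}/4)$. Replacing the training noise by $\xi=\tau\epsilon\,\mathbf 1\{\|\epsilon\|\le\rho^{-1/4}\}$ therefore changes none of the $2LTB$ samples, except with probability at most $\rho$. We analyze this truncated process. Its noise is centered with covariance $s^2I$, where $\mathbb E\tau^2/2\le s^2\le\mathbb E\tau^2$.

**Minibatches.** Conditionally on the past, Chebyshev's inequality gives

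$$\|\text{minibatch gradient}-\text{its mean}\|\le\nu\,\|\text{per-sample gradient}\|_{L^2},\tag{3}$$

except with probability $1/(B\nu^2)\le T^{-2}$. Thus (3) holds at all $2LT$ steps, except with probability at most $\rho$. We work on this event.

**Tails.** Put $t_j=\sum_{i=j}^L\alpha_iu_i+\xi$, so that $t_1$ is the input and $t_{L+1}=\xi$. Let $\Omega_j$ be the set of all $(u_1,\dots,u_L,\xi)$ with $\|\xi\|\le\rho^{1/4}\alpha_j$. These sets decrease in $j$. On $\Omega_j$ we have $\|t_{j+1}\|\le2\rho^{1/4}\alpha_j$ and $\|t_j\|\le2\alpha_j$. Samples with $\tau\le\tau_j$ lie in $\Omega_j$.

**Loss decomposition.** Note that $g-x_0=\xi-y_{L+1}$. Suppose that, given $u_1,\dots,u_\ell$, the vector $y_{L+1}$ is affine in $t_{\ell+1}$. Set

$$\Sigma_\ell=\mathrm{Cov}\Big(\sum_{i>\ell}\alpha_iu_i\Big),\qquad S=s^2(\Sigma_\ell+s^2I)^{-1},\qquad F=y_{L+1}-St_{\ell+1}.$$

Conditionally on $u_1,\dots,u_\ell$, the vector $\xi-St_{\ell+1}$ is centered and uncorrelated with $t_{\ell+1}$. Hence

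$$\tfrac12\mathbb E\|g-x_0\|^2=\tfrac12s^2\,\mathrm{tr}(I-S)+\mathcal E,\qquad\mathcal E=\tfrac12\|F\|_{L^2}^2.\tag{4}$$

For stage $\ell$ of joint scheduling we write $S_\ell$ for $S$, and $F_\ell=y_{\ell+1}-S_\ell t_{\ell+1}$. There $s^2\ge\rho\alpha_\ell^2/6$ and $\|\Sigma_\ell\|\le2\alpha_{\ell+1}^2$, so

$$\|I-S_\ell\|\le12\rho.\tag{5}$$

We also put $S_0=I$ and $F_0=0$.

### A.2. Proof Sketch

Once the earlier blocks are accurate, the normalized input of block $\ell$ lies close to a codeword. The block is affine near each codeword, and its output matrix controls these affine maps independently. The warm-up is then a least-squares problem.

The refinement is nonconvex. We split its error into one defect per block and show that the defects are orthogonal. Errors of different blocks therefore cannot cancel, which gives a gradient inequality with polynomial constants at every depth.

In both failures, SGD reaches the best denoiser that is affine on each coarsest cluster. All nearby parameters give denoisers of the same type, so SGD stays there.

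## B. Technical Lemmas

### B.1. Initialization

Let $\omega_i=(w_i,b_i)$ be the hidden weights of neuron $i$ in block $j$, with initial value $\omega_i^0$. Write $\tilde c=(c,1)$. For $c\in\mathcal C_j$, let $\Psi_{j,c}\in\mathbb R^{m\times(d+1)}$ have $i$-th row

$$\begin{cases}0&\text{if }\langle\omega_i^0,\tilde c\rangle\le0,\\ \omega_i&\text{if }0<\langle\omega_i^0,\tilde c\rangle<a,\\ (0,\dots,0,a)&\text{otherwise.}\end{cases}$$

Let $\Psi_j=[\Psi_{j,c}]_c$ be the horizontal concatenation of these matrices. Define the affine map

$$h_{j,c}(y)=V_j\Psi_{j,c}\binom{y/\alpha_j}{1},$$

and let $J_{j,c}$ be its Jacobian. This is block $j$ with each neuron held in the state it initially has at $c$.

**Lemma 1 (Geometry at initialization).** *Let $\gamma=1/(100mK^3)$. With probability at least $1-1/(4K)$, every block satisfies the following at initialization:*

*(a) $\|(W_j,b_j)\|\lesssim1$.*

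*(b) For all $i$ and all $c\in\mathcal C_j\cup\{0\}$, the value $\langle\omega_i^0,\tilde c\rangle$ is at distance at least $\gamma$ from $\{0,a\}$.*

*(c) $\Psi_j^\top\Psi_j\succeq4I$.*

*Proof.* Part (a) follows from Markov's inequality. In (b) there are at most $2mK^2$ Gaussians of variance at least one, and each violates the condition with probability at most $2\gamma$.

For (c), let $\psi(\omega)$ be a row of $\Psi_j$. Fix a unit vector $v=(v_c)_c$ and a codeword $c$ with $\|v_c\|^2\ge1/K$. Put $e=\tilde c/\|\tilde c\|$ and write $\omega=\omega'+ze$, with $\omega'\perp e$ and $z\sim\mathcal N(0,1)$.

For $c'\ne c$, the variance of $\langle\omega',\tilde c'\rangle$ is

$$\frac{\|\tilde c\wedge\tilde c'\|^2}{\|\tilde c\|^2}\ge\frac{\|c-c'\|^2}2\ge\frac1{2K^2}.$$

Let $r=1/(32K^2)$. With probability at least $7/8$, all these variables are farther than $\sqrt2r$ from $\{0,a\}$. With probability at least $0.6$, the numbers $p=\langle\omega',v_c\rangle$ and $q=\langle e,v_c\rangle$ satisfy $p^2+q^2\ge\|v_c\|^2/4$.

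On both events, for $|z|\le r$, only the state at $c$ changes with $z$. Since $\sqrt2r<a$,

$$\langle\psi(\omega),v\rangle=(\text{an affine function of }z)+\mathbf 1\{z>0\}(p+qz).$$

The functions $1$, $z$, $\mathbf 1\{z>0\}$ and $z\mathbf 1\{z>0\}$ are linearly independent on $[-1,1]$. By rescaling, the square of this expression has integral $\Omega(r^3(p^2+q^2))$ over $[-r,r]$. Hence $\mathbb E\psi\psi^\top\succeq\Omega(K^{-7})I$.

Finally, $\|\psi\|^2\le2K\|\omega\|^2$, so $\mathbb E\|\psi\|^4=O(K^4)$. By Chebyshev's inequality in Frobenius norm, $\Psi_j^\top\Psi_j\succeq\Omega(mK^{-7})I$ except with probability $O(K^{18}/m)$. Take $C_0$ large and sum over the blocks. ∎

We work on this event. If the hidden weights have moved by at most $3\rho^{1/2}$, then $\Psi_j^\top\Psi_j\succeq I$. By the pseudoinverse formula, any affine maps $(f_c)_{c\in\mathcal C_j}$ are then realized as $(h_{j,c})_c$ by an output matrix $V$ whose rows lie in the column space of $\Psi_j$ and which satisfies

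$$\|V\|^2\le\sum_c\big(\|f_c(0)\|^2+\alpha_j^2\|\nabla f_c\|_F^2\big).\tag{6}$$

### B.2. Regular Parameters

Consider the *gated network* $y_1=t_1$, $y_{j+1}=y_j-h_{j,u_j}(y_j)$, which is polynomial in the parameters $\theta$. Call $\theta$ *$(\ell,\lambda)$-regular* if, for all $j\le\ell$ and $c\in\mathcal C_j$, this network satisfies

$$\|(W_j,b_j)-(W_j^0,b_j^0)\|\le\lambda\rho^{1/2},\qquad\|V_j\|\le3\lambda K\alpha_j,$$

$$\|J_{j,c}\|\le\lambda\rho^{1/2},\qquad\sup_{\Omega_j}\|y_j-t_j\|\le\lambda\rho^{1/2}\alpha_j .$$

For $\lambda\le3$, every product $P$ of at most $L$ factors $I-J_{j,c}$ has $\|P-I\|\lesssim\rho^{1/2}$. In particular $\|P\|\le2$.

**Lemma 2 (Stability).** *Let $\theta$ be $(\ell,3)$-regular and let $j\le\ell$.*

*(a) On $\Omega_j$, the first $j$ blocks of the true and gated networks agree in a neighborhood of $\theta$.*

*(b) On $\Omega_j$, $\|D_\theta y_{j+1}\|\lesssim1$ and $\|D_\theta^2y_{j+1}\|\lesssim1/\alpha_j$.*

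*(c) If $\theta$ is $(\ell,\lambda)$-regular with $\lambda\le2$, then every $\theta'$ within $\rho\alpha_\ell$ of $\theta$ is $(\ell,\lambda+1/L)$-regular.*

*Proof.* (a) We have $\|y_j/\alpha_j-u_j\|\le3\rho^{1/4}$. Each preactivation thus differs from its initial value at $u_j$ by $\lesssim\rho^{1/4}$, which is less than $\gamma/2$. Apply Lemma 1(b) and induct on $j$.

(b) For $h=h_{j,u_j}$, the partial derivatives $\partial_\theta h$ and $\partial_\theta^2h$ are $\lesssim1$. The mixed derivative is $\lesssim1/\alpha_j$, and $\partial_y^2h=0$. Along any unit direction in parameter space,

$$\dot y_{j+1}=(I-J_{j,u_j})\dot y_j-\partial_\theta h,\qquad \ddot y_{j+1}=(I-J_{j,u_j})\ddot y_j-2\,\partial_\theta\partial_yh\,\dot y_j-\partial_\theta^2h .$$

Unroll from $\dot y_1=\ddot y_1=0$ and use $\|P\|\le2$.

(c) Follow the segment from $\theta$ to $\theta'$. While it is $(\ell,3)$-regular, the quantities $W_j,b_j,V_j,\alpha_jJ_{j,c}$ and $y_j$ change by $\lesssim\rho\alpha_\ell$. This raises the required $\lambda$ by less than $1/(2L)$. By continuity the whole segment is regular. ∎

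### B.3. A Gradient Inequality at Every Depth

**Lemma 3.** *Under the noise law of stage $\ell$ of joint scheduling, every $(\ell,3)$-regular $\theta$ satisfies*

$$\sup_{\Omega_\ell}\|F_\ell\|\lesssim\rho^{-1}\|F_\ell\|_{L^2},\qquad\|\nabla\mathcal E\|\gtrsim\rho\,\|F_\ell\|_{L^2}.$$

*Here $\mathcal E=\frac12\|F_\ell\|_{L^2}^2$, and the gradient is taken in the first $\ell$ blocks.*

*Proof.* **Step 1: defects.** Define affine maps recursively, starting from $G_1=\mathrm{id}$:

$$H_{j,c}(t)=(\mathrm{id}-h_{j,c})\big(G_j(\alpha_jc+t)\big),\qquad G_{j+1}=\mathbb E_{u_j}H_{j,u_j}\quad(j<\ell).$$

Put $G_{\ell+1}=S_\ell$. The *defects* are $e_{j,c}=H_{j,c}-G_{j+1}$ for $j\le\ell$. By regularity and (5), the linear part $A_j$ of $G_j$ satisfies $\|A_j-I\|\lesssim\rho^{1/2}$. Hence $\|\nabla e_{j,c}\|\lesssim\rho^{1/2}$.

Write $e_j=e_{j,u_j}(t_{j+1})$ and $\delta_j=y_j-G_j(t_j)$. Then $\delta_1=0$ and $\delta_{j+1}=(I-J_{j,u_j})\delta_j+e_j$. Therefore

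$$F_\ell=\delta_{\ell+1}=\sum_{j\le\ell}P_je_j,\qquad P_j=(I-J_{\ell,u_\ell})\cdots(I-J_{j+1,u_{j+1}}).\tag{7}$$

**Step 2: orthogonality.** For $j<\ell$, the vector $e_j$ has mean zero given $(u_{j+1},\dots,u_L,\xi)$, and all later defects are functions of these variables. So the $e_j$ are orthogonal in $L^2$. Put $\Gamma^2=\sum_j\|e_j\|_{L^2}^2$. Since $\|P_j-I\|\lesssim\rho^{1/2}$, we obtain

$$\Gamma\le2\|F_\ell\|_{L^2},\qquad\|\delta_j\|_{L^2}\lesssim\Gamma .$$

The same conditioning, applied to each term of the unrolled recursion, gives $\mathbb E\delta_j=0$ for $j\le\ell$. Thus $G_j(0)=\mathbb E(y_j-t_j)$, and $\|G_j^{-1}(0)\|\le\alpha_j$.

**Step 3: coefficients.** The tail $t_{j+1}$ is centered and independent of $u_j$. Its covariance is at least $\rho^2\alpha_j^2I/K$. For $j<\ell$ this comes from nondegeneracy, and for $j=\ell$ it comes from the noise. Each codeword has probability at least $1/K$, so

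$$\|e_{j,c}(0)\|+\alpha_j\|\nabla e_{j,c}\|_F\lesssim\Gamma/\rho.\tag{8}$$

On $\Omega_\ell$ we have $\|t_{j+1}\|\le\alpha_j$. Hence (7) and (8) prove the first claim.

**Step 4: a descent direction.** By (6), choose a matrix $\Delta_j$ that realizes the maps

$$f_c(y)=-e_{j,c}\big(G_j^{-1}(y)-\alpha_jc\big).$$

By (8), $\Delta=(\Delta_j)_{j\le\ell}$ has norm $\lesssim\Gamma/\rho$. Perturb each $V_j$ in the direction $\Delta_j$. Since $G_j^{-1}(y_j)-\alpha_ju_j=t_{j+1}+A_j^{-1}\delta_j$,

$$DF_\ell[\Delta]=\sum_jP_j\,e_{j,u_j}\big(t_{j+1}+A_j^{-1}\delta_j\big)=F_\ell+\sum_jP_j(\nabla e_{j,u_j})A_j^{-1}\delta_j .$$

The last sum has $L^2$ norm $\lesssim\rho^{1/2}\Gamma$. Hence $\langle\nabla\mathcal E,\Delta\rangle\ge\frac12\|F_\ell\|_{L^2}^2$. The bound on $\|\Delta\|$ proves the second claim. ∎

### B.4. Two Estimates for SGD

In both lemmas the population loss has the form (4), and $\alpha>0$ is a scale.

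**Lemma 4 (Least squares).** *Suppose only a matrix $V$ is trained, and $F(V)=F(V^*)-(V-V^*)\phi$ for features $\|\phi\|\lesssim1$ that do not depend on $V$. Suppose $\phi$ and the rows of $V^{(0)}-V^*$ lie in a subspace on which $\mathbb E\phi\phi^\top\succeq\mu I$, with $\mu\gtrsim\rho^2$. Suppose also that $\|g-x_0\|\lesssim\alpha$ at $V^*$. Then*

$$\|V^{(k)}-V^*\|\le(1-\eta\mu/2)^k\|V^{(0)}-V^*\|+K^C\big(\|F(V^*)\|_{L^2}+\nu\alpha\big)/\mu,$$

*and $(1-\eta\mu/2)^T\le\nu\alpha_L$.*

*Proof.* All updates have rows in the subspace. Put $Z_k=\|V^{(k)}-V^*\|$. Per-sample gradients are $\lesssim\alpha+Z_k$, and $\eta\|\mathbb E\phi\phi^\top\|\le1$. So (3) gives

$$Z_{k+1}\le(1-\eta\mu)Z_k+\eta K^C\big(\|F(V^*)\|_{L^2}+\nu\alpha+\nu Z_k\big).$$

Use $K^C\nu\le\mu/2$ and iterate. For the last claim, $\eta T\mu/2\ge\rho^{-1/2}$. ∎

**Lemma 5 (Nonconvex descent).** *Suppose that on the ball of radius $\rho\alpha$ around the starting values of the trained parameters, for all samples,*

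$$\|F\|+\|g-x_0\|\lesssim\alpha,\qquad\|D_\theta F\|\lesssim1,\qquad\|D_\theta^2F\|\lesssim1/\alpha .$$

*(a) If initially $\|F\|_{L^2}\lesssim\nu\alpha/\rho^2$, then up to $2LT$ steps, each on any subset of these parameters, have total length $\lesssim\rho^5\alpha$.*

*(b) Suppose initially $\|F\|_{L^2}\lesssim\rho^5\alpha$, and $\|\nabla\mathcal E\|\gtrsim\rho\|F\|_{L^2}$ on the ball. Then $T$ steps have total length $\lesssim\rho^3\alpha$ and end with $\|F\|_{L^2}\lesssim\rho^9\alpha$.*

*Proof.* On the ball, $\|\nabla^2\mathcal E\|\lesssim1$, so $\eta\|\nabla^2\mathcal E\|\le1$. By (3), the gradient error is $\lesssim\nu\alpha$. Step $k$ thus has length $\lesssim\eta(\mathcal E_k^{1/2}+\nu\alpha)$. If it stays in the ball, Taylor's theorem gives

$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac\eta2\|\nabla\mathcal E_k\|^2+\eta K^C\nu^2\alpha^2,$$

with the gradient restricted to the updated parameters.

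In (a), this yields $\mathcal E_k\lesssim(\rho^{-4}+T)\nu^2\alpha^2\lesssim T\nu^2\alpha^2$. The total length is $\lesssim\eta T^{3/2}\nu\alpha\le\rho^5\alpha$.

In (b), it yields $\mathcal E_k^{1/2}\lesssim(1-\eta\mu)^k\rho^5\alpha+\nu\alpha/\rho$ for some $\mu\gtrsim\rho^2$. The total length is $\lesssim\rho^3\alpha+T\nu\alpha\lesssim\rho^3\alpha$. Taking $k=T$ gives the final error.

Both lengths are below $\rho\alpha$, so by induction on $k$ no step leaves the ball. ∎

## C. Joint Scheduling: Proof of Theorem 1

We show by induction that at the end of stage $\ell$,

$$\theta\text{ is }(\ell,1+\ell/L)\text{-regular},\qquad\sup_{\Omega_\ell}\|F_\ell\|\le\rho^6\alpha_{\ell+1},\tag{9}$$

and that the refinement of stage $\ell$ moves $\theta$ by at most $\rho^2\alpha_\ell$. The case $\ell=0$ is trivial. During stage $\ell$ the later blocks have $V_j=0$, so $y_{L+1}=y_{\ell+1}$.

**Warm-up.** We have $y_\ell=S_{\ell-1}t_\ell+F_{\ell-1}$. By (5) and the induction hypothesis, $\|y_\ell-t_\ell\|\le25\rho\alpha_\ell$ on $\Omega_\ell$. As in Lemma 2(a), block $\ell$ therefore equals $h_{\ell,u_\ell}$, whatever the value of $V_\ell$. The warm-up is a least-squares problem with features

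$$\phi=\Psi_{\ell,u_\ell}\binom{y_\ell/\alpha_\ell}{1}.$$

Given all the codes, $y_\ell$ is affine in $\xi$, with linear part within $1/2$ of $I$. So $y_\ell/\alpha_\ell$ has conditional mean of norm at most $3$ and conditional covariance at least $\rho I/24$. The conditional second-moment matrix of $(y_\ell/\alpha_\ell,1)$ is thus $\succeq\Omega(\rho)I$. Hence $\mathbb E\phi\phi^\top\succeq\Omega(\rho/K)\Psi_\ell\Psi_\ell^\top$, and $\mu\gtrsim\rho$ on the column space of $\Psi_\ell$.

Use (6) to choose $V^*$ realizing

$$f_c(y)=(I-S_\ell S_{\ell-1}^{-1})y+\alpha_\ell S_\ell c .$$

Then $\|V^*\|\le K\alpha_\ell$, and the Jacobians of these maps are $O(\rho)$. Substitution gives $F_\ell(V^*)=S_\ell S_{\ell-1}^{-1}F_{\ell-1}$, whose norm is at most $2\rho^6\alpha_\ell$.

Lemma 4 with $\alpha=\alpha_\ell$ now gives $\|V_\ell-V^*\|\lesssim\rho^5\alpha_\ell$ after the warm-up. At that point $\theta$ is $(\ell,1+(\ell-1)/L)$-regular, and $\|F_\ell\|\lesssim\rho^5\alpha_\ell$ on $\Omega_\ell$.

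**Refinement.** By Lemma 2(c), the ball of radius $\rho\alpha_\ell$ around this point is $(\ell,1+\ell/L)$-regular. Lemmas 2 and 3 verify the hypotheses of Lemma 5(b) with $\alpha=\alpha_\ell$. The parameters therefore move by $\lesssim\rho^3\alpha_\ell$, which is at most $\rho^2\alpha_\ell$, and they end with $\|F_\ell\|_{L^2}\lesssim\rho^9\alpha_\ell$.

By Lemma 3, $\sup_{\Omega_\ell}\|F_\ell\|\lesssim\rho^8\alpha_\ell$, which is at most $\rho^6\alpha_{\ell+1}$. This proves (9). The invariant contains no hidden constant, so constants do not accumulate across stages.

**Later stages.** After stage $\ell$, the first $\ell$ blocks move by at most $\sum_{i>\ell}\rho^2\alpha_i\le2\rho^2\alpha_{\ell+1}$. By Lemma 2, the final parameters satisfy $\|F_\ell\|\le\rho\alpha_{\ell+1}$ on $\Omega_\ell$. The left side of (1) equals $\|t_{\ell+1}-y_{\ell+1}\|$. By (5), this is at most

$$12\rho\,(2\alpha_{\ell+1}+\|\xi\|)+\rho\alpha_{\ell+1},$$

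which proves (1). Subtracting the cases $\ell$ and $\ell-1$ gives the statement about block $\ell$. ∎

## D. No Unlocking: Proof of Theorem 2

**Initialization.** Here $d=1$. By Chebyshev's inequality and a union bound, the following hold except with probability $1/(4K)$.

- For $j\ge2$, all $|w_{ji}|\ge\gamma$, and the counts $m_j^\pm=\#\{i:\pm w_{ji}>0\}$ lie in $[m/3,2m/3]$.
- For each sign, block 1 has a set $I_\pm$ of $\Omega(am)$ neurons with $0<b_i\pm w_i<a$ and $b_i\mp w_i<-1$. These neurons have $|w_i|>1/2$.

The second item uses that $b_i+w_i$ and $b_i-w_i$ are independent $\mathcal N(0,2)$ variables.

**Saturated states.** Call a state *saturated* if the hidden weights of block 1 are within $\rho^{1/2}$ of initialization, those of the other blocks are within $\rho$ of it, and

$$u_1y_j\ge\frac1{20L}\quad\text{on }\Omega_1,\qquad 2\le j\le L.\tag{10}$$

In such a state, block 1 equals $h_{1,u_1}$. For $j\ge2$ we have $|w_{ji}y_j/\alpha_j|\gtrsim1/\rho$, so neuron $i$ of block $j$ outputs the locally constant value $a\mathbf 1\{w_{ji}u_1>0\}$. By induction on $j$, it suffices to check (10) with the blocks replaced by these formulas.

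We show by induction on the SGD steps that every iterate is saturated. The initial state is, since all $y_j$ equal $t_1$.

While the iterates are saturated, the hidden weights of blocks $j\ge2$ have zero gradient. Their output weights receive updates that depend only on the sign of $w_{ji}$. So on the cluster $u_1=\pm1$, block $j\ge2$ outputs $m_j^\pm$ times a number independent of $j$. Consequently

$$y_j=\lambda_jy_2+(1-\lambda_j)y_{L+1},\qquad\lambda_j=\frac{\sum_{i\ge j}m_i^\pm}{\sum_{i\ge2}m_i^\pm}\in\Big[\frac1{2L},1\Big].\tag{11}$$

It is thus enough to keep $u_1y_2$ large and $u_1y_{L+1}$ almost nonnegative.

Stack all output weights into $V\in\mathbb R^{Lm}$. On the cluster $u_1=\pm1$, the vector of activations is $\Phi_\pm+t_2\Phi'_\pm$, with $\Phi_\pm\in[0,a]^{Lm}$. Hence $y_{L+1}=r_\pm+q_\pm t_2$, where

$$r_\pm=\pm1-\langle V,\Phi_\pm\rangle,\qquad q_\pm=1-\langle V,\Phi'_\pm\rangle .$$

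Equation (4) holds with $\ell=1$, a stage-dependent $S\in[0,1]$, and

$$\mathcal E=\tfrac14\sum_\pm\big[r_\pm^2+\mathrm{Var}(t_2)(q_\pm-S)^2\big],\qquad\rho^2/K\le\mathrm{Var}(t_2)\le2\rho .$$

By Lemma 1(c) for block 1, the Gram matrix of the four vectors $\Phi_\pm,\Phi'_\pm$ has least eigenvalue $\gtrsim1$. On their span $U$, the curvature of $\mathcal E$ is therefore $\gtrsim\rho^2$.

**A small solution.** Let $V^*\in U$ be the least-norm zero of $\mathcal E$. We bound it by constructing a zero.

Give neuron $i\in I_\pm$ the weight $(1-S)/(|I_\pm|w_i)$. This makes $q_\pm=S$, costs squared norm $O(1/(am))$, and changes $r_\pm$ by $O(a)$. Then cancel $r_\pm$ with equal weights on the $\Omega(Lm)$ neurons of blocks $j\ge2$ that are active on that cluster. This costs squared norm $O(1/(a^2Lm))$. For small $a_0$ and large $L_0$, we get

$$\|V^*\|\le R:=\frac1{10a\sqrt m}.$$

**Stage invariant.** We claim that at the start of stage $\ell$:

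- the displacement of the hidden weights, $\mathrm{dist}(V,U)$ and $\|V\|-R$ are each at most $(\ell-1)\rho^4$;
- $\pm r_\pm\ge-\rho$.

This holds for $\ell=1$, where $V=0$ and $r_\pm=\pm1$.

**Warm-up.** The component $V^\perp$ of $V$ orthogonal to $U$ does not change. Apply Lemma 4 with target $V^*+V^\perp$ and $\alpha=1$. It gives $\|V\|\le4R$ at every step, as long as the preceding iterates are saturated. Block 1 then outputs at most $4Ra\sqrt m=0.4$ in absolute value, so $u_1y_2\ge1/4$.

Next put $p_\pm=\pm r_\pm$. The formula for $\mathcal E$ and (3) give

$$p_\pm^{(k+1)}\ge\big(1-\tfrac\eta2\|\Phi_\pm\|^2\big)p_\pm^{(k)}+\tfrac\eta2\langle\Phi_+,\Phi_-\rangle\,p_\mp^{(k)}-\eta K^C\rho .$$

Here $\|\Phi_\pm\|^2\ge a^2(L-1)m/3$. Also $0\le\langle\Phi_+,\Phi_-\rangle\le a^2m$, because only block 1 contributes to this product. Both coefficients are therefore nonnegative, and their sum is at most $1-\eta$.

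By induction, $p_\pm^{(k)}\ge-K^C\rho$. Hence $u_1y_{L+1}\ge-K^C\rho^{1/4}$ on $\Omega_1$. By (11), $u_1y_j\ge1/(10L)$ for $2\le j\le L$, so the next iterate is saturated. At the end of the warm-up, Lemma 4 gives $\|V-V^*-V^\perp\|\lesssim\nu/\rho^2$.

**Refinement.** On the ball of radius $\rho$ around this point, each $y_j$ changes by $\lesssim\rho$, so the whole ball is saturated. Lemma 5(a) applies with $\alpha=1$, and the parameters move by $\lesssim\rho^5$.

The vector $V^*$ is a combination of the four spanning vectors with coefficients $\lesssim1$, and these vectors move by $\lesssim\rho^5$. So $\mathrm{dist}(V,U)$ grows by $\lesssim\rho^5$. Moreover $\|V\|\le R+\|V^\perp\|+K^C\rho^5$ and $|r_\pm|\lesssim\rho^5$. This restores the invariant.

At the end of training, block $j\ge2$ outputs the fraction $m_j^\pm/\sum_{i\ge2}m_i^\pm=\Theta(1/L)$ of $y_2-y_{L+1}$. This difference depends only on $u_1$, has its sign, and has magnitude $\Theta(1)$. ∎

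## E. No Noise Schedule: Proof of Theorem 3

All samples lie in $\Omega_L$, and $s^2\le\rho\alpha_L^2$. Take $S=s^2(\Sigma_1+s^2I)^{-1}$. Nondegeneracy gives $\|S\|\le K\rho\,\alpha_L^2/\alpha_2^2$, so $\|St_2\|\lesssim\rho\alpha_L$ on $\Omega_L$.

**The first warm-up.** Block 1 equals $h_{1,u_1}$. Given $u_1$, its input has covariance at least $\rho^2I/K$. As in Appendix C, the curvature on the column space of $\Psi_1$ is therefore $\mu\gtrsim\rho^2$.

By (6), some $V^*$ with $\|V^*\|\lesssim1$ realizes $f_c(y)=y-S(y-c)$. At $V^*$ we have $y_2=St_2$, so $F=0$ and $\|g-x_0\|\lesssim\alpha_L$. Lemma 4 shows that the warm-up ends at a point $\theta^\circ$ with $\|V_1-V^*\|\lesssim\nu\alpha_L/\rho^2$.

**All later steps.** Consider the ball of radius $\rho\alpha_L$ around $\theta^\circ$, in the parameters of all blocks. On it, block 1 still equals $h_{1,u_1}$ and $\|y_2\|\lesssim\rho\alpha_L$. Also $\|V_j\|\le\rho\alpha_L$ for $j\ge2$.

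As long as $\|y_j\|\le\alpha_L$, block $j\ge2$ has output $\lesssim\rho\alpha_L$. Summing over the blocks gives

$$\|y_j\|\lesssim\rho\alpha_L\qquad(2\le j\le L+1).\tag{12}$$

The preactivations of each block $j\ge2$ are thus within $\gamma/2$ of its initial biases. By Lemma 1(b) with $c=0$, the block is a single affine map on these inputs. Its Jacobian is $\lesssim\rho$.

So (4) holds on the whole ball, with $\ell=1$ and $F=y_{L+1}-St_2$. The recursions in Lemma 2(b) give $\|D_\theta F\|\lesssim1$ and $\|D_\theta^2F\|\lesssim1/\alpha_L$. The large Jacobian of block 1 plays no role in them, because $\dot y_1=\ddot y_1=0$.

The noise law never changes, so Lemma 5(a) with $\alpha=\alpha_L$ covers all remaining steps. They stay in the ball. Since $g(x)-x=-y_{L+1}$ and $\rho^{1/4}\tau_L=\rho^{3/4}\alpha_L$, the theorem follows from (12). ∎

## F. Generalization: Proof of Theorem 4

### F.1. Low Noise

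Each block of $g_{\rm joint}$ has Lipschitz constant at most $\|V_j\|\|W_j\|/\alpha_j\lesssim1$. So every $g_\ell$ is $K^{CL}$-Lipschitz.

Use (1) when $\|\epsilon\|\le\rho^{-1/4}$. Otherwise use (1) at $\xi=0$ and the Lipschitz bound. The tail probability $\exp(-\rho^{-1/2}/4)$ outweighs the factor $K^{CL}$. For untruncated noise and $\tau\le\tau_\ell$, this gives

$$\Big\|g_\ell(x_\tau)-\sum_{j\le\ell}\alpha_ju_j\Big\|_{L^2}\lesssim\rho\,(\alpha_{\ell+1}+\tau).\tag{13}$$

For $\ell=L$ and $\tau\ge\tau_{L+1}$, the right side is at most $2\rho^{1/2}\tau$. This proves the first bound in (a).

In Appendices D and E, the final $y_{L+1}$ is affine in $t_2$ on $\Omega_L$, given $u_1$. Condition on $\|\epsilon\|\le\rho^{-1/4}$, an event of probability at least $1-\rho$. The conditioned noise is centered and isotropic, with $(1-\rho)\tau^2\le s^2\le\tau^2$, so $\|S\|\le K\rho$. By (4),

$$\mathcal L(g_{\rm abl};\tau)\ge(1-\rho)^2(1-K\rho)\,d\tau^2\ge(1-\rho^{1/2})\,d\tau^2 .$$

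### F.2. All Higher Noise Levels

By Chebyshev's inequality, every empirical codeword frequency in the read-out sample is within $\rho$ of its probability, except with probability $K^2\rho$.

Fix $\tau\in[\tau_\ell,\tau_{\ell-1})$ and rescale so that $\alpha_\ell=1$. Then $\tau\ge\rho^{1/2}$. By Theorem 1, each $v_i$ is within $30\rho$ of its codeword. Put

$$y^\circ=u_\ell+\tau\epsilon,\qquad\zeta=y_\ell-y^\circ,\qquad M=\mathbb E[u_\ell\mid y^\circ],$$

and let $\hat M$ be the softmax term in (2). Then $\hat g_\tau-x_0=\hat M-u_\ell-\zeta$. Equation (13) for $\ell-1$ gives $\|\zeta\|_{L^2}\lesssim\rho(1+\tau)\lesssim\rho^{1/2}\tau$. For $\ell=1$ this bound is immediate.

We claim that $\|\hat M-M\|_{L^2}\lesssim\rho^{1/4}\tau$.

*Case $\tau\ge\rho^{1/4}$.* Write $M$ as a softmax average over the exact codewords of the same $n$ samples, with logits corrected by the log-ratio of true to empirical frequency. In both averages, drop the term common to all logits, leaving $(\langle y,v\rangle-\|v\|^2/2)/\tau^2$. Corresponding logits then differ by

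$$\lesssim\rho+\frac{\|\zeta\|+\rho(1+\|y^\circ\|)}{\tau^2}.$$

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $\|\hat M-M\|_{L^2}\lesssim\rho+\rho(1+\tau)/\tau^2\lesssim\rho^{1/4}\tau$.

*Case $\tau<\rho^{1/4}$.* If $\|\epsilon\|\le\rho^{-1/8}$, then by (1) both $y_\ell$ and $y^\circ$ are within $2\rho^{1/8}$ of $u_\ell$. In both averages, the other codewords receive total weight at most $n\exp(-\rho^{-1/2}/(10K^2))\le\rho$. So $\|\hat M-M\|\lesssim\rho\le\rho^{1/2}\tau$. The complementary event has probability at most $\rho^2$, and both averages are bounded. This proves the claim.

Revealing all the other scales can only lower the Bayes risk, so $\mathcal L(g_\tau^*;\tau)\ge\|M-u_\ell\|_{L^2}^2$. Also $\|M-u_\ell\|_{L^2}\le\tau\sqrt d$. Therefore

$$\mathbb E\|\hat g_\tau-g^*_\tau\|^2=\mathcal L(\hat g_\tau;\tau)-\mathcal L(g^*_\tau;\tau)\le\big(\|M-u_\ell\|_{L^2}+K^C\rho^{1/4}\tau\big)^2-\|M-u_\ell\|_{L^2}^2\le\rho^{1/5}\tau^2 .$$

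The true and estimated scores are Lipschitz in $x$, uniformly on the sampling interval. Girsanov's theorem then gives the standard bound (Song et al., 2021, Theorem 1)

$$\mathrm{KL}(p_{\tau_L}\|\hat p)\le\mathrm{KL}\big(p_{\rho^{-1/2}}\,\|\,\mathcal N(0,\rho^{-1}I)\big)+\int_{\tau_L}^{\rho^{-1/2}}\mathbb E\|\hat g_\tau-g^*_\tau\|^2\,\frac{d\tau}{\tau^3}.$$

By convexity, the first term is at most $\rho\,\mathbb E\|x_0\|^2/2\le\rho$. The second is at most $\rho^{1/5}L\log(1/\rho)$. Their sum is at most $\rho^{1/6}$. ∎

## G. Necessity of Depth: Proof of Proposition 5

Reveal the codes in order. Let $x^{(j)}=\sum_{i\le j}\alpha_iu_i$, and let $\mathcal B_j$ be the ball of radius $2\rho^{1/4}\alpha_j$ around $x^{(j)}$. These balls are nested.

Say that scale $j$ *settles* an affine function $\varphi$ with gradient $w\ne0$ if $|\varphi(x^{(j)})|>\rho^{1/8}\alpha_j\|w\|$. If $\varphi$ is determined by the earlier codes, this has conditional probability at least $1-\beta$. A settled function has constant sign on $\mathcal B_j$, and its absolute value there is at least $\rho^{1/8}\alpha_j\|w\|/2$. We regard constant functions as settled.

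Form $D+1$ consecutive groups of $k=\lfloor L/(D+1)\rfloor$ scales. If groups $1,\dots,i-1$ have settled all preactivations of layers $1,\dots,i-1$, then those of layer $i$ are affine on the current ball. Group $i$ fails to settle a given one with probability at most $\beta^k$. So, except with probability $N\beta^k$, the network $f$ is affine on the ball reached after $D$ groups.

Fix a coordinate $i$, and let $\varphi(x)=x_i-f_i(x)$ on that ball, with gradient $w$. The last group settles $\varphi$ except with probability $\beta^k$. In that case $|\varphi(x_0)|\ge\rho^{-3/8}\tau\|w\|/2$.

Condition on such an $x_0$ and on $\|\epsilon\|\le\rho^{-1/4}$. Then $x_\tau\in\mathcal B_L$, and the noise is centered and isotropic with $(1-\rho)\tau^2\le s^2\le\tau^2$. The mean squared error in coordinate $i$ is at least

$$\varphi(x_0)^2+s^2(1-\|w\|)^2\ge s^2\Big(\tfrac14\rho^{-3/4}\|w\|^2+(1-\|w\|)^2\Big)\ge(1-4\rho^{3/4})\,s^2 .$$

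If $(N+1)\beta^k\le1/3$, summing over the coordinates gives

$$\mathcal L(f;\tau)\ge\tfrac23(1-\rho)^2(1-4\rho^{3/4})\,d\tau^2\ge d\tau^2/2 .$$

This proves the proposition. ∎
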